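# A Constant Number of Recomputations Suffices in Network Revenue Management Problems with Short Itineraries and Bounded Peak Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how often booking controls must be recomputed in network revenue management. We assume that the requests in the $\tau$ time periods are independent, that each itinerary uses one seat on each of at most $L$ flight legs, and that the expected demand for a leg in any one period is at most a fraction $\theta/\tau$ of its capacity. We show that a number of recomputations depending only on $\epsilon$, $L$ and $\theta$ suffices to earn a fraction $1-\epsilon$ of the optimal expected revenue, whatever the size of the network, the capacities and the fares. The guarantee holds even against a decision maker who sees all requests up to the next recomputation. Under a stronger load condition, stated route by route, and for large $\tau$, we convert any capacity-dependent bid price policy into time-dependent bid prices that are recomputed $n$ times. The conversion loses a fraction $O(\sqrt{L\theta/n})$ of the optimal revenue, and this rate is tight for evenly spaced recomputations when $\theta\ge4$ and $n\ge L\theta$. Finally, for fixed $L$ and $\theta$, the problem has a randomized polynomial-time approximation scheme given an NP oracle, although it is PSPACE-hard to approximate when only the total demand for each leg is bounded.

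&nbsp;

An optimal policy for a network revenue management problem reacts to every sale on every flight leg. Practical policies are built differently. Their controls are computed at a few points in the booking horizon and left in place in between. Kunnumkal and Topaloglu (2010) develop controls of this kind, namely bid prices that vary with time but ignore the remaining capacities until they are recomputed. On their first test network, these bid prices trail capacity-dependent bid prices by 5.6% with five recomputations and by 2.5% with 50. They conclude that controls which ignore the capacities need frequent retuning.

This raises the question of how frequent the retuning has to be. One may expect the answer to grow with the network. If we cut the horizon into a fixed number of segments, then a large network makes many sales in each segment, and the optimal decision for one itinerary can depend on all of them. The same difficulty arises for upper bounds. A multistage stochastic program reveals the requests of a whole segment at once, and it is not clear how many stages it needs to approximate the dynamic program.

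In this paper, we show that neither number has to grow with the network, as long as itineraries have boundedly many legs and no leg receives its demand in a burst. We compare two decision makers. The first fixes all controls for a segment before seeing any of its requests. The second sees all requests in the segment before deciding. The optimal expected revenue lies between their revenues, and we show that a constant number of segments brings the two within a factor $1-\epsilon$ of each other. The capacities may be as small as one, so the result covers problems in which the deterministic linear program is far from the optimal revenue.

Earlier guarantees are of several types. When capacities are large, controls based on the deterministic linear program are asymptotically optimal; see Gallego and van Ryzin (1997) and Talluri and van Ryzin (1998). Reiman and Wang (2008) and Bumpensanti and Wang (2020) show that a few recomputations greatly reduce the loss when a fixed network is scaled up. For arbitrary capacities, Ma, Rusmevichientong, Sumida and Topaloglu (2020) obtain a fraction $1/(1+L)$ of the optimal revenue, and Ma, Simchi-Levi and Zhao (2021) obtain constant fractions with precommitted pricing and assortment calendars. The upper bound of Kunnumkal and Topaloglu (2010) coincides with that of Adelman (2007) by a result of Tong and Topaloglu (2014). Kunnumkal and Talluri (2016) show that it improves on the deterministic linear program by a factor of at most $1+1/\min_i c_i$, where $c_i$ is the capacity of leg $i$.

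Closer to our work are papers that approximate the dynamic program itself. Fu, Li and Xu (2018) show that boundedly many rounds of adaptivity suffice for a class of dynamic programs whose internal state takes boundedly many values. Cetin, Chen and Goldberg (2025) approximate the fractional relaxation under general correlations and then round it. Möller, Römisch and Weber (2008) use multistage stochastic programs for airline networks. On the negative side, Papadimitriou, Pollner, Saberi and Wajc (2021) show that the optimal online matching policy is PSPACE-hard to approximate, and Teng and Yang (2026) give a hardness result for matching under Poisson arrivals. We know of no earlier $1-\epsilon$ guarantee for network revenue management in which the number of recomputations or stages is independent of both the network and the capacities.

Our proofs draw on several existing ideas. Akan and Ata (2009) characterize optimal bid prices as martingales in a fluid model, and Pang, Berman and Hu (2015) show that optimal single leg bid prices drift upward until the last seat. We use a network version of this drift to bound how much opportunity costs can fluctuate. Stabilizing decisions by perturbing rewards is familiar from Kalai and Vempala (2005). Our conversion of bid price policies uses the random time change representation of Kurtz (1980), in the spirit of the coupling of Popov and Teixeira (2015). Liu and Modiano (2022) use an emulated system to cope with delayed observations in queueing networks.

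Our contributions are as follows. 1) Under a load condition on the legs, a constant number of segments gives both a near-optimal policy and a nearly tight upper bound (Theorem 6). 2) Under a load condition on the routes, this number is polynomial in $1/\epsilon$, $L$ and $\theta$ (Theorem 5). 3) Under the route condition and with many time periods, time-dependent bid prices can imitate any capacity-dependent bid prices, and we find the order of the worst-case loss (Theorem 7 and Proposition 8). 4) Under the leg condition, approximating the dynamic program reduces to deterministic integer programming (Proposition 9 and Theorem 10). The policies in the first two results open and close individual itineraries and need not be additive bid price policies.

Section 1 defines the two decision makers and the load conditions. Section 2 relaxes the capacity constraints. Section 3 shows that opportunity costs are stable, and Section 4 uses this fact to bound the number of segments. Section 5 treats bid prices, and Section 6 treats computation.

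## 1 Problem Formulation

The time periods are $\mathcal T=\{1,\dots,\tau\}$, the flight legs are $\mathcal L$ and the itineraries are $\mathcal J$. Leg $i$ has integer capacity $c_i\ge1$. Itinerary $j$ has fare $f_j>0$ and uses one seat on each leg in a nonempty set $\rho_j$, which we call its *route*. Every route has at most $L$ legs, and many itineraries may share a route. At most one request arrives in period $t$, and it is for itinerary $j$ with probability $p_{jt}$. Different periods are independent. We discard itineraries that are never requested and legs that are never used.

We write $j_t$ for the itinerary requested in period $t$ and $e_A$ for the incidence vector of a set of legs $A$. For a set $S$ of periods with requests, we let $e(S)=\sum_{t\in S}e_{\rho_{j_t}}$. The optimal total expected revenue is $V^*=V_1(c)$, where $V_{\tau+1}=0$ and
$$V_t(x)=V_{t+1}(x)+\sum_{j:\,e_{\rho_j}\le x}p_{jt}\big[f_j+V_{t+1}(x-e_{\rho_j})-V_{t+1}(x)\big]^+ .$$

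Let $p_{\rho t}=\sum_{j:\rho_j=\rho}p_{jt}$ and $q_\rho=\max_t p_{\rho t}$. For $\theta\ge1$, the *leg condition* is
$$\tau\sum_{\rho\ni i}p_{\rho t}\le\theta c_i\qquad\forall\, i\in\mathcal L,\ t\in\mathcal T,\tag{1}$$
and the stronger *route condition* is
$$\tau\sum_{\rho\ni i}q_\rho\le\theta c_i\qquad\forall\, i\in\mathcal L.\tag{2}$$
Thus $\theta$ is a peak load factor. Neither condition restricts the fares or how the fare mix changes over time. In the experiments of Kunnumkal and Topaloglu (2010), only the fare mix changes over time, so both conditions hold whenever $\theta$ is at least the largest ratio of expected demand to capacity on a leg. We assume (1) throughout, unless we say otherwise.

We divide the horizon into $n$ consecutive segments $\mathcal T_1,\dots,\mathcal T_n$ of equal length, assuming that $n$ divides $\tau$. If $n\le\tau$, we can arrange this by appending periods without requests, which at most doubles $\theta$. If $n>\tau$, we can make every period a segment and lose nothing.

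A *scheduled policy* chooses a schedule $\{u_{jt}\in\{0,1\}:j\in\mathcal J,\ t\in\mathcal T_k\}$ at the start of each segment $k$. It accepts a request for $j$ in period $t$ when $u_{jt}=1$ and there is enough capacity. The schedule may depend on earlier requests and on random numbers. We let $\underline V^n$ be the largest expected revenue of a scheduled policy. Treating a segment as one stage gives a finite Markov decision process, so $\underline V^n$ is attained by a deterministic policy that looks only at the remaining capacities, and only $n$ times.

A *lookahead policy* sees all requests in a segment at its start. Its optimal expected revenue is $\overline V^n=\overline V_1(c)$, where $\overline V_{n+1}=0$ and
$$\overline V_k(x)=\mathbb E\max_{S:\,e(S)\le x}\Big\{\sum_{t\in S}f_{j_t}+\overline V_{k+1}(x-e(S))\Big\}.\tag{3}$$
Here $S$ ranges over sets of periods in $\mathcal T_k$ that have requests. If $n$ divides $n'$ and $n'$ divides $\tau$, then comparing the available information gives
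$$\underline V^n\le\underline V^{n'}\le V^*\le\overline V^{n'}\le\overline V^n.\tag{4}$$

## 2 Relaxation Strategy

Let $F=\sum_t\sum_jp_{jt}f_j$ be the expected value of all requests. Let $w_i=\sum_t\sum_{j:\rho_j\ni i}p_{jt}f_j$ be the part that uses leg $i$, so that $\sum_iw_i\le LF$. Our errors are first measured against $F$, and the following standard argument relates $F$ to the optimal revenue.

**Proposition 1** *We have $F\le4L\theta V^*$.*

**Proof** Open each period to all itineraries, independently, with probability $1/(2L\theta)$. The expected number of requests for leg $i$ in open periods is at most $c_i/(2L)$. By Markov's inequality, the leg is sold out at any given time with probability at most $1/(2L)$. Each request therefore finds its period open and its route available with probability at least $1/(4L\theta)$. $\square$

Like Kunnumkal and Topaloglu (2010), we drop the capacity constraints and allow the capacities to become negative. We charge only for violations. For $\delta\in(0,1)$ and $x\in\mathbb Z^{\mathcal L}$, the *penalized fare* is
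$$g_j(x)=f_j\Big(1-\delta-\sum_{i\in\rho_j}\frac{[1-x_i]^+}{\delta c_i}\Big).\tag{5}$$
Consider any rule that chooses a schedule at the start of each segment, using earlier requests and its own random numbers. Call the request in period $t$ a *candidate* if $u_{j_tt}=1$. Let $x_t$ be $c$ minus the seats requested by all candidates before period $t$. The next proposition shows that the penalized revenue of the candidates can actually be earned.

**Proposition 2** *Close each period to all itineraries, independently, with probability $\delta$, and otherwise follow the rule. This scheduled policy has expected revenue at least $\mathbb E\sum_{t\text{ candidate}}g_{j_t}(x_t)$.*

**Proof** Condition on everything except the closings, which fixes the candidates. If $x_{it}\ge1$, then leg $i$ is available in period $t$.

Otherwise, let $z=1-x_{it}\ge1$, so that $c_i+z-1$ earlier candidates use leg $i$. Let $K$ be the number of closed periods among the first $c_i$ of them. The leg can be sold out only if $K+1\le z$. Since $K$ is binomial with parameters $c_i$ and $\delta$, this event has probability at most
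$$z\,\mathbb E\frac1{K+1}=z\,\frac{1-(1-\delta)^{c_i+1}}{\delta(c_i+1)}\le\frac{z}{\delta c_i}.$$
A union bound over the legs and the closing of period $t$ shows that a candidate in period $t$ is accepted with probability at least $g_{j_t}(x_t)/f_{j_t}$. $\square$

## 3 Stability of the Opportunity Costs

We now build a perturbed lookahead problem whose optimal decisions can mostly be predicted at the start of a segment. For a set of legs $A$, let
$$\Pi_A=\sum_{i\in A}\frac{w_i}{\delta c_i}.$$
Define $\Pi_{Ak}$ in the same way, counting in $w_i$ only the periods in $\mathcal T_k$, so that $\Pi_A=\sum_k\Pi_{Ak}$. Also let $\Lambda_{\rho k}=\sum_{t\in\mathcal T_k}p_{\rho t}$ and $\Phi=L\theta F/\delta$. Condition (1) and Proposition 1 give
$$\sum_{\rho\ni i}\Lambda_{\rho k}\le\frac{\theta c_i}{n},\qquad\qquad\sum_k\sum_\rho\Lambda_{\rho k}\Pi_\rho\le\Phi\le\frac{4L^2\theta^2}{\delta}V^*.\tag{6}$$

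Fix $\eta>0$. We make three perturbations, independent of each other and of the requests.

- Each period is *hidden* with probability $\delta$. Requests in the other periods are *visible*.
- Each period $t$ draws $\xi_t$ uniformly from $[0,1]$.
- In segment $k$, leg $i$ loses $\zeta_{ik}$ seats, where $\zeta_{ik}$ is Poisson with mean $\lambda_i=\eta c_i/n$. This perturbation is needed only in Section 4.2.

The data $\omega_k$ of segment $k$ consist of its visible requests, their values of $\xi_t$, and the vector $\zeta_k$. If the segment starts in state $x$, then selecting the visible request in period $t$ earns
$$r_t(x)=g_{j_t}(x)-\eta\,\Pi_{\rho_{j_t}}\xi_t.$$
Starting from $J_{n+1}=0$, we define, for $x,z\in\mathbb Z^{\mathcal L}$,
$$Q_k(x,z,\omega_k)=\max_S\Big\{\sum_{t\in S}r_t(x)+J_{k+1}(z-\zeta_k-e(S))\Big\},\qquad J_k(x)=\mathbb E\,Q_k(x,x,\omega_k),$$
where $S$ ranges over all sets of visible requests in the segment. These functions are bounded and nondecreasing in $x$ and $z$.

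The optimal trajectory starts at $Y_1=c$ and moves to $Y_{k+1}=Y_k-\zeta_k-e(S_k)$, where $S_k$ attains $Q_k(Y_k,Y_k,\omega_k)$ under a fixed tie-breaking rule. Note that $Y_k$ is independent of $\omega_k$. The opportunity cost of a set of legs $A$, its forecast and the forecast error are
$$D_{Ak}(x,\omega)=Q_k(x,x,\omega)-Q_k(x,x-e_A,\omega),$$
$$\bar D_{Ak}(x)=\mathbb E\,D_{Ak}(x,\omega_k),\qquad\varphi_{Ak}(x,\omega)=|D_{Ak}(x,\omega)-\bar D_{Ak}(x)|.$$
The next proposition bounds the total squared forecast error by a quantity that involves neither $n$ nor the rest of the network.

**Proposition 3** *For every set of legs $A$, we have $0\le D_{Ak}\le\Pi_A$ and*
$$\sum_{k=1}^n\mathbb E\,\varphi_{Ak}(Y_k,\omega_k)^2\le\Pi_A^2.$$

**Proof** Monotonicity gives $D_{Ak}\ge0$. By (5), we have $0\le g_j(x)-g_j(x-e_A)\le f_j\sum_{i\in A\cap\rho_j}1/(\delta c_i)$. Lowering the first argument of $Q_k$ by $e_A$ therefore costs at most $\Pi_{Ak}$ in expectation, so
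$$J_k(x)-J_k(x-e_A)\le\bar D_{Ak}(x)+\Pi_{Ak}.$$
Let $y$ be the next state under the selection that attains $Q_k(x,x,\omega)$. The same selection is allowed in $Q_k(x,x-e_A,\omega)$. Hence, for $k<n$,
$$D_{Ak}(x,\omega)\le J_{k+1}(y)-J_{k+1}(y-e_A)\le\bar D_{A,k+1}(y)+\Pi_{A,k+1}.\tag{7}$$
Since $D_{An}=0$, backward induction gives $D_{Ak}\le\sum_{l>k}\Pi_{Al}$.

Now let
$$\alpha_k=\bar D_{Ak}(Y_k)+\sum_{l\le k}\Pi_{Al},\qquad\beta_k=D_{Ak}(Y_k,\omega_k)+\sum_{l\le k}\Pi_{Al}.$$
Both lie in $[0,\Pi_A]$. We have $\mathbb E[\beta_k\mid Y_k]=\alpha_k$, and (7) gives $\beta_k\le\alpha_{k+1}$. Therefore
$$\sum_k\mathbb E(\beta_k-\alpha_k)^2=\sum_k\big(\mathbb E\beta_k^2-\mathbb E\alpha_k^2\big)\le\mathbb E\beta_n^2-\mathbb E\alpha_1^2\le\Pi_A^2.\qquad\square$$

We use the forecasts as thresholds. A request on route $\rho$ in period $t\in\mathcal T_k$ is a candidate if it is visible and
$$r_t(Y_k)>\bar D_{\rho k}(Y_k).\tag{8}$$
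The perturbations can be drawn in advance, and $Y_k$ can be computed from the earlier segments. Hence (8) defines a schedule at the start of segment $k$. The rule uses $Y_k$ rather than the actual capacities, so its mistakes never move it off the trajectory on which Proposition 3 holds.

The next proposition bounds its loss in terms of the total forecast error
$$\Gamma=\sum_k\sum_\rho\Lambda_{\rho k}\,\mathbb E\,\varphi_{\rho k}(Y_k,\omega_k).$$

**Proposition 4** *We have*
$$\underline V^n\ge(1-2\delta)\overline V^n-\Big(2\eta+\frac1n\Big)\Phi-\frac{2\Gamma}{\eta\delta}.$$

**Proof** We first bound $J_1(c)$. Run an optimal lookahead policy on all requests, and select the visible ones that it accepts. This strategy uses the hidden requests as extra information. They are independent of future data, so its value in the perturbed problem is at most $J_1(c)$.

For every leg $i$ of a selected request, the state $x$ at the start of the segment satisfies $[1-x_i]^+\le\sum_k\zeta_{ik}$. This sum has mean $\eta c_i$ and is independent of the requests. The violation terms in (5) therefore cost at most $\eta\sum_iw_i/\delta\le\eta\Phi$ in expectation. The terms involving $\xi_t$ cost at most $\eta\Phi$ by (6). Thus
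$$J_1(c)\ge(1-\delta)^2\,\overline V^n-2\eta\Phi.\tag{9}$$

Next, call a request in segment $k$ a *mismatch* if it is a candidate or belongs to $S_k$, but not both. Let $m_\rho$ be the expected number of mismatches on route $\rho$ over the horizon. Let $\omega_k^{-t}$ be the data with period $t$ hidden.

Suppose that period $t$ has a visible request on route $\rho$. The best selection containing $t$ has value $r_t(Y_k)+Q_k(Y_k,Y_k-e_\rho,\omega_k^{-t})$, and the best selection without $t$ has value $Q_k(Y_k,Y_k,\omega_k^{-t})$. A mismatch therefore requires $r_t(Y_k)$ to lie between $D_{\rho k}(Y_k,\omega_k^{-t})$ and $\bar D_{\rho k}(Y_k)$. Given everything except $\xi_t$, this has probability at most $\varphi_{\rho k}(Y_k,\omega_k^{-t})/(\eta\Pi_\rho)$.

The pair $(Y_k,\omega_k^{-t})$ is independent of all random quantities of period $t$, and $\omega_k^{-t}=\omega_k$ when period $t$ is hidden. Hence $\delta\,\mathbb E\,\varphi_{\rho k}(Y_k,\omega_k^{-t})\le\mathbb E\,\varphi_{\rho k}(Y_k,\omega_k)$. Summing over periods and routes gives
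$$\sum_\rho\Pi_\rho m_\rho\le\frac{\Gamma}{\eta\delta}.\tag{10}$$

By (8) and Proposition 3, every candidate has $r_t(Y_k)\ge0$, and every selected request that is not a candidate has $r_t(Y_k)\le\Pi_\rho$. Since $g_{j_t}\ge r_t$ and $J_1(c)=\mathbb E\sum_k\sum_{t\in S_k}r_t(Y_k)$, we obtain
$$\mathbb E\sum_k\ \sum_{t\in\mathcal T_k\text{ candidate}}g_{j_t}(Y_k)\ge J_1(c)-\sum_\rho\Pi_\rho m_\rho.\tag{11}$$

It remains to replace $Y_k$ by the state $x_t$ of Proposition 2. For $t\in\mathcal T_k$, let $Z_{it}$ count the mismatches that use leg $i$ in earlier segments, together with all requests that use leg $i$ in segment $k$ before $t$. Then $x_{it}\ge Y_{ik}-Z_{it}$. Moreover, $Z_{it}$ is independent of the request in period $t$, and its mean is at most $\sum_{\rho\ni i}m_\rho+\theta c_i/n$. By (5), the replacement costs at most
$$\sum_i\frac{w_i}{\delta c_i}\Big(\sum_{\rho\ni i}m_\rho+\frac{\theta c_i}n\Big)\le\sum_\rho\Pi_\rho m_\rho+\frac\Phi n.$$
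The result follows from (9)–(11) and Proposition 2. $\square$

## 4 Choosing the Number of Segments

### 4.1 Route Condition

Proposition 3 says that each route has large forecast errors in only a few segments. Under the route condition, these segments cannot contain much demand.

**Theorem 5** *If (2) holds, then*
$$\underline V^n\ge\Big[1-22\,(L^8\theta^8/n)^{1/10}\Big]\,\overline V^n.$$

**Proof** We have $\Lambda_{\rho k}\le\tau q_\rho/n$, and (2) gives $\sum_\rho\tau q_\rho\Pi_\rho\le\Phi$. Proposition 3 and the Cauchy–Schwarz inequality give $\sum_k\mathbb E\,\varphi_{\rho k}(Y_k,\omega_k)\le\sqrt n\,\Pi_\rho$. Hence $\Gamma\le\Phi/\sqrt n$.

Let $\delta=(L^8\theta^8/n)^{1/10}$. We may assume that $\delta<1$, since the claim is trivial otherwise. Let $\eta=\delta^{-1/2}n^{-1/4}$, so that $\eta\ge1/n$. The last two terms in Proposition 4 add up to at most $5\eta\Phi$. By (6), this is at most $20L^2\theta^2\eta V^*/\delta=20\,\delta V^*$. $\square$

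### 4.2 Leg Condition

Under the leg condition alone, a route may be requested only in the segment where its opportunity cost is unpredictable. We deal with this by cutting routes into pieces, of which each leg belongs to relatively few, and applying Proposition 3 to the pieces. The result is our main theorem.

**Theorem 6** *For every $\epsilon\in(0,1)$, $L$ and $\theta$, there is an integer $n=n(\epsilon,L,\theta)$ such that every problem that satisfies (1), with $\tau$ a multiple of $n$, has*
$$\underline V^n\ge(1-\epsilon)\,\overline V^n\ge(1-\epsilon)\,V^*.$$

**Proof** Fix $\delta=\epsilon/4$ and $\eta=\epsilon\delta/(40L^2\theta^2)$. We first bound $\Gamma$ for an arbitrary $n$. Let
$$a=a(n)=n^{1/(8L)},\qquad b=b(n)=Ln(n/\eta)^L.$$
For distinct legs $i$ and $l$, let $d_{il}$ be the expected number of requests over the horizon that use both. Call a route $\rho$ *regular* if none of the numbers $c_i$ and $1/d_{il}$, with $i,l\in\rho$, lies in the interval $(a,b)$. A route has at most $L^2$ such numbers.

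*Step 1: cutting regular routes into pieces.* Call a leg *small* if $c_i\le a$ and *large* if $c_i\ge b$. Join two small legs by an edge if $d_{il}\ge1/a$. A small leg has $\sum_ld_{il}\le L\theta a$, so it has at most $L\theta a^2$ neighbors.

The pieces of a regular route are its large legs, taken one at a time, followed by the connected components of the graph induced on its small legs. We fix such an order for each route. A connected set containing a given leg can be built by adding one neighbor at a time. Hence each leg belongs to at most
$$K=(L^2\theta a^2)^L=(L^2\theta)^Ln^{1/4}$$
distinct pieces over all routes.

Write $\omega+e_B$ for the data in which $e_B$ is added to the lost seats. Since $Q_k(x,z,\omega+e_B)=Q_k(x,z-e_B,\omega)$, telescoping gives
$$D_{\rho k}(x,\omega)=\sum_AD_{Ak}(x,\omega+e_{B(A)}),$$
where $A$ runs over the pieces of $\rho$ and $B(A)$ is the union of the pieces before $A$. Any integrable $X$ and constant $z$ satisfy $\mathbb E|X-\mathbb EX|\le2\,\mathbb E|X-z|$. Applying this given $Y_k$, with $z=\sum_A\bar D_{Ak}(Y_k)$, we get
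$$\mathbb E\,\varphi_{\rho k}(Y_k,\omega_k)\le2\sum_A\mathbb E\,\varphi_{Ak}(Y_k,\omega_k+e_{B(A)}).\tag{12}$$

*Step 2: removing the shift.* Fix a piece $A$ and a segment $k$. Let $\nu(B)$ be the sum of $\Lambda_{\rho k}$ over the regular routes that have $A$ as a piece with $B(A)=B$. Let $\nu=\sum_B\nu(B)$ and $c_A=\min_{i\in A}c_i$. By (6), we have $\nu\le\theta c_A/n$.

Suppose that a small leg $l$ precedes $A$ in some regular route. Then $A$ consists of small legs that are not joined to $l$, and regularity gives $d_{il}\le1/b$ for $i\in A$. It follows that
$$\sum_{B\ni l}\nu(B)\le1/b\qquad\text{for every small leg }l.\tag{13}$$

Let $R_B=\prod_{l\in B}\zeta_{lk}/\lambda_l$. A Poisson variable $\zeta$ with mean $\lambda$ satisfies $\mathbb E\,h(\zeta+1)=\mathbb E[h(\zeta)\zeta/\lambda]$ and $\mathbb E\,\zeta^2=\lambda^2+\lambda$. Therefore
$$\mathbb E\,\varphi_{Ak}(Y_k,\omega_k+e_B)=\mathbb E\big[\varphi_{Ak}(Y_k,\omega_k)R_B\big],\qquad\mathbb E[R_BR_{B'}]=\prod_{l\in B\cap B'}\Big(1+\frac1{\lambda_l}\Big).$$
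Each factor in the last product is at most $2n/\eta$, and it is at most $2$ for a large leg. By (13), the pairs $(B,B')$ that share a small leg have total weight $\sum\nu(B)\nu(B')$ at most $\nu L/b$. Hence
$$\mathbb E\Big(\sum_B\nu(B)R_B\Big)^2\le2^L\nu^2+\Big(\frac{2n}\eta\Big)^L\frac{\nu L}b=2^L\Big(\nu^2+\frac\nu n\Big)\le\Big(\frac{2^L\theta c_A}n\Big)^2.$$
The Cauchy–Schwarz inequality now gives
$$\sum_B\nu(B)\,\mathbb E\,\varphi_{Ak}(Y_k,\omega_k+e_B)\le\frac{2^L\theta c_A}{n}\Big(\mathbb E\,\varphi_{Ak}(Y_k,\omega_k)^2\Big)^{1/2}.$$
By Proposition 3, the sum of the right side over $k$ is at most $2^L\theta c_A\Pi_A/\sqrt n$. Furthermore, $\sum_Ac_A\Pi_A\le K\sum_iw_i/\delta\le K\Phi/\theta$. Using (12) for the regular routes and $\varphi_{\rho k}\le\Pi_\rho$ for the others, we obtain
$$\Gamma\le2^{L+1}(L^2\theta)^Ln^{-1/4}\,\Phi+\sum_{\rho\text{ not regular}}\Pi_\rho\sum_tp_{\rho t}.\tag{14}$$

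*Step 3: choosing a scale.* Take powers of two $n_1<\dots<n_M$ with $a(n_{s+1})\ge b(n_s)$. The intervals $(a(n_s),b(n_s))$ are disjoint, so each route fails to be regular for at most $L^2$ values of $s$. The weights $\Pi_\rho\sum_tp_{\rho t}$ do not depend on $n$, and they add up to at most $\Phi$ by (6). Thus, for some $s$, the last term in (14) is at most $L^2\Phi/M$.

Choose $M$ and $n_1$, depending only on $\epsilon$, $L$ and $\theta$, so large that
$$\frac1{n_1}\le\eta,\qquad2^{L+1}(L^2\theta)^Ln_1^{-1/4}+\frac{L^2}M\le\eta^2\delta.$$
With $n_s$ segments, we then have $\Gamma\le\eta^2\delta\Phi$. Proposition 4 and (6) give
$$\underline V^{n_s}\ge(1-2\delta)\overline V^{n_s}-5\eta\Phi\ge(1-\epsilon)\overline V^{n_s}.$$
The index $s$ depends on the problem, but (4) shows that $n=n_M$ works for all problems. $\square$

## 5 Time-Dependent Bid Prices

### 5.1 Imitating Capacity-Dependent Bid Prices

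Under the route condition, a different construction gives a better rate against $V^*$, and it applies to any given policy.

Consider a feasible *reference policy* whose decisions in period $t$ are a function of the remaining capacities in periods $1,\dots,t$. Let $V^{\rm ref}$ be its expected revenue. We call it a bid price policy if it accepts itinerary $j$ exactly when $f_j\ge\sum_{i\in\rho_j}\mu_{it}$. The bid prices $\mu_{it}$ may depend on these capacities, and they are infinite on sold-out legs. The capacity-dependent bid price policies of Kunnumkal and Topaloglu (2010) have this form. A scheduled policy *uses time-dependent bid prices* if each schedule has this form, with bid prices that are fixed at the start of the segment.

**Theorem 7** *If (2) holds, then for every reference policy there is a scheduled policy with expected revenue at least*
$$V^{\rm ref}-2\Big(\frac{L\theta}n+\frac{32L^2\theta^2}{\sqrt\tau}\Big)^{1/2}V^*.$$
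*The scheduled policy evaluates the reference policy once for each period. It uses time-dependent bid prices if the reference policy is a bid price policy. In particular, $\underline V^n\ge(1-3\sqrt{L\theta/n})V^*$ when $\tau\ge(32L\theta n)^2$.*

The idea is to run the reference policy on a simulated network that stays one segment ahead of the real one. An independent simulation would drift away from the real network. We prevent this by recording the real candidates and reusing them as the randomness of the simulation.

**Proof** *Step 1: the construction.* Give each route a *tape*, which is a copy of $[0,\infty)$ that can carry marks. An initial interval of the tape is *written*, and a reading head lies in this interval. At first, the interval has length zero and the simulated capacities are $X_1=c$.

Let $U_{jt}\in\{0,1\}$ be the decisions of the reference policy given $X_1,\dots,X_t$, and let $s_{\rho t}=\sum_{j:\rho_j=\rho}p_{jt}U_{jt}\le q_\rho$. Each period has two operations.

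- *Read $t$.* Move the head on each tape $\rho$ at speed $s_{\rho t}$. Stop when a head reaches a new mark, or when an independent exponential alarm of rate $1-\sum_\rho s_{\rho t}$ rings. When a head passes the end of the written interval, extend the interval, as far as the head moves, with a fresh unit-rate Poisson process. Set $X_{t+1}=X_t-e_\rho$ if a mark on tape $\rho$ was reached, and $X_{t+1}=X_t$ otherwise. Let $\sigma_t$ be the duration of the operation.
- *Write $t$.* Draw an independent exponential variable $\sigma_t'$ with mean one. Extend the written interval of each tape $\rho$ by a blank of length $s_{\rho t}\sigma_t'$. If the real request in period $t$ is a candidate, meaning that $U_{j_tt}=1$, put a mark at the new end of the tape of its route.

We perform all reads of a segment at its start, and all writes at its end. The reads determine the schedule $\{U_{jt}\}$, to which we apply Proposition 2. Closing a period amounts to using infinite bid prices, so the bid price form is preserved.

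*Step 2: the law of the simulation.* Consider a race between independent exponential clocks with rates $s_{\rho t}$ and an alarm with rate $1-\sum_\rho s_{\rho t}$. Its duration is exponential with mean one and independent of the winner, which is $\rho$ with probability $s_{\rho t}$. The real request in period $t$ is independent of all earlier operations. A write therefore has the same conditional law as such a race, run on fresh Poisson processes from the ends of the written intervals.

By induction over the operations, we may thus regard the tapes as independent unit-rate Poisson processes $N_\rho$, drawn in advance and gradually revealed. In this description, the reads depend only on the tapes and their own alarms, and not on the writes. Given the earlier reads, read $t$ is a race of the same kind. Hence $\{X_t\}$ has the law of the capacities under the reference policy, and
$$V^{\rm ref}=\sum_t\sum_jp_{jt}f_j\,\mathbb E\,U_{jt}.$$

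*Step 3: the unread marks.* Let $h_{\rho t}$ be the head position just before read $t$, with $h_{\rho,\tau+1}$ its final position. Let $H_{\rho t}\ge h_{\rho t}$ be the end of the written interval just before write $t$. Before period $t$, route $\rho$ has exactly $N_\rho(h_{\rho t})$ simulated sales and at most $N_\rho(H_{\rho t})$ candidates. If $U_{jt}=1$ and $i\in\rho_j$, then $X_{it}\ge1$, so the state $x_t$ of Proposition 2 satisfies
$$[1-x_{it}]^+\le\sum_{\rho\ni i}\big(N_\rho(H_{\rho t})-N_\rho(h_{\rho t})\big).\tag{15}$$

Consider the filtration of $N_\rho$, enlarged at time zero by all other tapes and all alarms. No operation inspects a tape beyond the point where it stops. Hence $h_{\rho t}$ and $H_{\rho t}$ are stopping times, and $U_{jt}$ is known at time $h_{\rho t}$. Both are bounded by $\sum_{t'}(\sigma_{t'}+\sigma'_{t'})$, which is integrable. Optional stopping gives
$$\mathbb E\big[U_{jt}\big(N_\rho(H_{\rho t})-N_\rho(h_{\rho t})\big)\big]=\mathbb E\big[U_{jt}(H_{\rho t}-h_{\rho t})\big].\tag{16}$$

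*Step 4: the unread length.* Fix $\rho$. Let $t_l$ be the first period of segment $l$, with $t_{n+1}=\tau+1$. The reads of segment $l$ either leave the end of the written interval unchanged or move it to $h_{\rho,t_{l+1}}$. After the reads of the first segment, it is at $h_{\rho,t_2}$. Thus, for $t\in\mathcal T_k$, there is an $l\le k$ with
$$H_{\rho t}=h_{\rho,t_{l+1}}+\sum_{t_l\le t'<t}s_{\rho t'}\sigma_{t'}'.$$
Let $\Psi_t=\sum_{t'<t}s_{\rho t'}(\sigma_{t'}-1)$, and define $\Psi_t'$ in the same way from $\sigma'$. Since $h_{\rho t}=\sum_{t'<t}s_{\rho t'}\sigma_{t'}$, we have
$$H_{\rho t}-h_{\rho t}=\sum_{t'\in\mathcal T_l}s_{\rho t'}+(\Psi_{t_{l+1}}-\Psi_t)+(\Psi_t'-\Psi_{t_l}')\le\frac{q_\rho\tau}n+2\max_{t'}|\Psi_{t'}|+2\max_{t'}|\Psi'_{t'}|.$$
Both $\Psi$ and $\Psi'$ are martingales whose final second moments are at most $q_\rho^2\tau$. By Doob's inequality, each maximum has mean at most $2q_\rho\sqrt\tau$. Combining this with (2), (15) and (16), we get
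$$\mathbb E\big[U_{jt}[1-x_{it}]^+\big]\le\theta c_i\Big(\frac{\mathbb E\,U_{jt}}n+\frac8{\sqrt\tau}\Big)\qquad\forall\, i\in\rho_j.$$

The real request in period $t$ is independent of $U_{jt}$ and $x_t$. By Propositions 2 and 1, the expected revenue is at least
$$(1-\delta)V^{\rm ref}-\frac{L\theta}\delta\Big(\frac{V^{\rm ref}}n+\frac{8F}{\sqrt\tau}\Big)\ge V^{\rm ref}-\Big[\delta+\frac1\delta\Big(\frac{L\theta}n+\frac{32L^2\theta^2}{\sqrt\tau}\Big)\Big]V^*.$$
We choose $\delta$ to make the two terms in square brackets equal. If this requires $\delta\ge1$, then the revenue bound is trivial. $\square$

### 5.2 Tightness of the Rate

The next proposition shows that the term $\sqrt{L\theta/n}$ has the right dependence on all three parameters. The source of the loss is that a scheduled policy cannot sell the second-to-last seat on a leg without risking the last one.

**Proposition 8** *Let $\theta\ge4$ and $n\ge L\theta$. For every sufficiently large multiple $\tau$ of $n$, there is a problem that satisfies (2) and has*
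$$\underline V^n\le\Big(1-\frac1{3100}\sqrt{\frac{L\theta}n}\Big)V^*.$$

**Proof** Take $L$ legs, each with capacity $C=\lceil\sqrt{n/(L\theta)}\rceil+1$, so that $2\le C\le3\sqrt{n/(L\theta)}$. Let $p=\theta C/(2\tau)$, $R=256LC+2L$ and $W=L(C-1)+R$.

In each period before $\tau$, each leg receives a single leg request with probability $p$. The last $\lfloor1/(2p)\rfloor$ of these periods form the *window*. The fare is $1$ before the window and $4$ in it. In period $\tau$, a request that uses all $L$ legs arrives with probability $p$ and has fare $R/p$. Condition (2) holds. Below, $o(1)$ refers to $\tau\to\infty$.

Consider the policy that sells each leg down to two seats before the window, accepts one request per leg in the window, and accepts the final request. For large $\tau$, the binomial demand $D$ for a leg before the window has mean at least $1.7\,C$. Hence
$$\mathbb E[C-2-D]^+\le\mathbb E\,e^{C-3-D}\le e^{C-3-(1-1/e)\mathbb ED}\le e^{-3}.$$
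It follows that
$$V^*\ge L(C-2-e^{-3})+4L(1-e^{-1/2})+R-o(1)\ge W+0.52L-o(1).$$

Now take any scheduled policy, and condition on the history at the start of the window, where the capacities are $x$. If some $x_i$ is zero, then the expected revenue is at most $LC+2L\le W$. Otherwise, let $I=\{i:x_i\le2\}$. A leg earns at most $2$ in expectation during the window. Hence the revenue before the window, plus the expected window revenue outside $I$, is at most $L(C-1)$.

The segments cut the window into at most $n/(\theta C)+2\le2LC$ blocks. Call a block *live* if no leg in $I$ is sold out at its start. Let $y_i$ be $p$ times the number of periods in the block in which the request for leg $i$ is open. This number is fixed at the start of the block. We have $y_i\le1/2$ and $\sum_iy_i\le Lp\tau/n\le3/2$.

By the Poisson approximation of Le Cam (1960), the numbers of open requests for the legs are within total variation distance $\tau(Lp)^2=o(1)$ of independent Poisson variables with means $y_i$. Such a variable is at least two with probability at least $y_i^2/4$. A live block therefore sells out some leg in $I$ with conditional probability at least
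$$1-\exp\Big(-\sum_{i\in I}y_i^2/4\Big)-o(1)\ge\sum_{i\in I}y_i^2/8-o(1).$$
A sellout forfeits the expected revenue $R$ of the final request, and the later blocks earn at most $2L$ in expectation. The expected window revenue on $I$, plus the expected final revenue, is thus at most
$$R+\mathbb E\sum_{\text{live blocks}}\ \sum_{i\in I}\Big(4y_i-\frac{R-2L}8y_i^2\Big)+o(1)\le R+2LC\cdot L\cdot\frac{32}{R-2L}+o(1)=R+\frac L4+o(1).$$
Hence $\underline V^n\le W+L/4+o(1)$. Since $W=L(257C+1)$, the relative loss for large $\tau$ is at least $1/(1032C)\ge\sqrt{L\theta/n}/3096$. $\square$

## 6 Computing the Upper Bounds and Policies

Once the number of stages is constant, standard sample average arguments apply; see Kleywegt, Shapiro and Homem-de-Mello (2002) and Shapiro (2006).

### 6.1 An Integer Program of Linear Size

Draw $N$ independent request sequences $\{j_t^s:t\in\mathcal T\}$, for $s=1,\dots,N$, and write $[N]=\{1,\dots,N\}$. A period without a request has fare zero and an empty route. Let $\hat Z$ be the optimal value of the packing problem
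$$\begin{aligned}\max\quad&\sum_{k=1}^nN^{-k}\sum_{s\in[N]^k}\sum_{t\in\mathcal T_k}f_{j_t^{s_k}}\,y_t^s\\ \text{subject to}\quad&\sum_{k=1}^n\sum_{t\in\mathcal T_k}\mathbf 1\big(i\in\rho_{j_t^{s_k}}\big)\,y_t^{s_1\dots s_k}\le c_i\qquad\forall\, i\in\mathcal L,\ s\in[N]^n,\end{aligned}$$
where all variables are binary. For $n=1$, this is an integer version of the randomized linear program of Talluri and van Ryzin (1999). It has at most $N^n\tau$ variables and $N^n|\mathcal L|$ constraints.

Let $f_{\max}$ be the highest fare. Let $\kappa=f_{\max}\sum_ic_i/F$ be the ratio of the highest fare to the requested revenue per seat.

**Proposition 9** *Let $\epsilon,\gamma\in(0,1)$. If (1) holds and $N\ge48\kappa(L\theta n/\epsilon)^2\ln(4n/\gamma)$, then $|\hat Z-\overline V^n|\le\epsilon V^*$ with probability at least $1-\gamma$.*

**Proof** The value $\hat Z$ is obtained by replacing each expectation in (3) with an average over the $N$ samples. Let $W_k(x)$ be the random maximum inside (3), computed with the exact function $\overline V_{k+1}$. By backward induction and Proposition 1, it suffices that the sample average of $W_k(x)$ lie within $\Delta=\epsilon F/(4L\theta n)$ of its mean for all $k$ and $x$.

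Deleting the request in period $t$ lowers $W_k(x)$ by an amount between $0$ and $f_{j_t}$. The martingale that reveals the requests one at a time therefore has increments bounded by $f_{\max}$. Its conditional variances add up to at most $f_{\max}F$ per sample. By the inequality of Freedman (1975), each pair $(k,x)$ fails with probability at most
$$2\exp\Big(-\frac{N\Delta^2}{2f_{\max}(F+\Delta/3)}\Big)\le2\exp\Big(-\frac{N\Delta^2}{3f_{\max}F}\Big)\le2\Big(\frac\gamma{4n}\Big)^{\sum_ic_i}.$$
There are at most $n\,2^{\sum_ic_i}$ pairs, so a union bound completes the proof. $\square$

Together with Theorem 6, this shows that for fixed $L$, $\theta$ and $\kappa$, a single packing problem with $O(\tau)$ variables and $O(|\mathcal L|)$ constraints estimates $V^*$ to any fixed relative accuracy and confidence.

### 6.2 Complexity of Near-Optimal Control

If we allow polynomial size, we can drop the dependence on $\kappa$ and also obtain a policy. We assume that the data are rational and that the probabilities are listed period by period.

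**Theorem 10** *Fix $\epsilon\in(0,1)$, $L$ and $\theta$. For problems that satisfy (1), there is a randomized polynomial-time algorithm with an NP oracle that has the following guarantee. With probability at least $1-\epsilon$, it estimates $V^*$ within $\epsilon V^*$ and implements a scheduled policy with expected revenue at least $(1-\epsilon)V^*$.*

**Proof** By Theorem 6 and the padding in Section 1, there is a bounded $n$ with $\underline V^n\ge(1-\epsilon/2)V^*$. In the dynamic program for $\underline V^n$, record the reward of segment $k$ as
$$\sum_{t\in\mathcal T_k}\sum_jp_{jt}f_ju_{jt}\mathbf 1(x_t\ge e_{\rho_j}),$$
where $x_t$ now denotes the actual capacities. This has the same expectation as the revenue of the segment. Its sum with the value of the next state lies in $[0,F]$.

There are at most $(\tau+1)^{|\mathcal L|}$ reachable states and $2^{|\mathcal J|\tau}$ schedules. Let $\Delta=\epsilon F/(16L\theta n^2)$. By Hoeffding's inequality, a polynomial number $N$ of samples puts all sample averages of these sums within $\Delta$ of their means, with probability at least $1-\epsilon$.

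On this event, the sampled dynamic program values every schedule in every reachable state within $n\Delta$. Its optimal value is then within $n\Delta$ of $\underline V^n$. Following its optimal schedules from the states that are actually reached loses at most $2n^2\Delta\le\epsilon V^*/2$.

Solving the sampled program from a given state means choosing one schedule at each node of a tree with at most $nN^n$ nodes. The objective can be evaluated in polynomial time. Polynomially many calls to an NP oracle therefore find an optimal solution. $\square$

The last proposition shows that the oracle cannot be removed unless NP has randomized polynomial-time algorithms. It also shows that the peak load cannot be replaced by the average load unless PSPACE is contained in $\mathrm{BPP}^{\mathrm{NP}}$. Its second part adapts the reduction of Papadimitriou et al. (2021).

**Proposition 11** *There are constants $\epsilon_0>0$ and $\theta_0$ such that, with $L=3$ and unit capacities, estimating $V^*$ within $\epsilon_0V^*$ is (a) NP-hard for problems that satisfy (2) with $\theta=\theta_0$, and (b) PSPACE-hard for problems that need not satisfy (1), but have total expected demand at most two on each leg.*

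**Proof** (a) Maximum three-dimensional matching, with each element in at most three triples, is NP-hard to approximate within some constant; see Kann (1991) and Arora et al. (1998). Make each element a leg and each of the $m$ triples an itinerary with fare one. Let $\tau=sm$ and $p_{jt}=1/m$. Then (2) holds with $\theta=3s$, and $V^*$ lies between $1-e^{-s}$ and $1$ times the size of a maximum matching. We take $s$ to be a large constant.

(b) Consider a 3CNF formula whose variables are set in order, alternately by a player and by fair coins. Lemma 3.1 of Papadimitriou et al. (2021), which builds on Condon et al. (1997), gives a constant $d$ with the following property. Even if each variable occurs in at most $d$ clauses, the optimal expected number of satisfied clauses is PSPACE-hard to approximate within some constant.

Let the formula have $m$ clauses and ignore unused variables, so that there are $m'\le3m$ variables. For each variable $v$, create legs $v^0$, $v^1$ and $v^*$, and itineraries $\{v^0,v^*\}$ and $\{v^1,v^*\}$ with fare $7d$. The variables are presented in order. For a variable of the player, the two itineraries are requested in consecutive periods. For a coin, one of them is requested, chosen uniformly. A sale leaves exactly one of $v^0$ and $v^1$ free, and this records the value of $v$.

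For each clause and each assignment of its variables that satisfies it, create an itinerary with fare $7m$ that uses the corresponding legs. Each of these is requested with probability $1/(7m)$ in a single final period. Every leg has total expected demand at most two.

Making no sale for a variable gains at most $7d$ in the final period, so some optimal policy makes a sale for every variable. Hence $V^*$ equals $7dm'$ plus the optimal expected number of satisfied clauses. The latter is at least $m/2$, which proves the claim. $\square$

## 7 Conclusions

We showed that, with independent requests, short itineraries and bounded peak loads, the timing of information within a small fraction of the booking horizon has little value, however large the network is. A constant number of recomputations gives a near-optimal policy, and a constant number of stages gives a nearly tight upper bound. Under the route condition and with many time periods, time-dependent bid prices match any capacity-dependent bid prices up to a loss of order $\sqrt{L\theta/n}$. This guarantee concerns the bid prices constructed in Section 5, and not those from the linear program of Kunnumkal and Topaloglu (2010).

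Our constants are too large to recommend a recomputation frequency in practice, and we have not tested the policies numerically. For fixed $L$ and $\theta$, the number of segments in the proof of Theorem 6 is doubly exponential in a power of $1/\epsilon$. We do not know whether a polynomial number suffices under the leg condition alone, or at what exact rate $\overline V^n$ approaches $V^*$.
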